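# On the Cost of Shrinking Normal Means and Variances Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simultaneous estimation of $p$ normal means and their unknown, unequal variances under summed squared error. Jing, Li, Pan and Zhou (2016) shrank the sample means and the sample variances by two linear rules, tuned by Stein's unbiased risk estimate (SURE). We ask whether such separate shrinkage can be optimal among all estimators. An estimator is shown to be inadmissible if it moves a sample mean while the corresponding variance estimate is positive, is unbounded in the sample variance, and ignores that mean. If three variance estimates are of this kind, no choice of mean estimates gives an admissible pair. For the linear rules we give an explicit improvement and find all admissible members. The variance rule alone, derived from an inverse gamma prior with $\nu$ degrees of freedom, is admissible exactly when $p\le\nu-4$. Finally, the linear oracle is not asymptotically minimax over moment balls. We obtain a sharp bound on its inefficiency, and the exact order of the gap when the means are widely spread.

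KEY WORDS: Admissibility; Double shrinkage; Empirical Bayes; Pinsker's theorem; Stein's unbiased risk estimate (SURE).

## 1 Introduction

Let $p$ independent normal samples be summarized by

$$X_i\sim N(\theta_i,\sigma_i^2),\qquad S_i\sim\sigma_i^2\chi_m^2,\qquad i=1,\dots,p. \tag{1}$$

All $2p$ variables are independent, $m\ge1$ is fixed, and $\boldsymbol\eta=(\boldsymbol\theta,\boldsymbol\sigma^2)$ is unknown. Shrinkage of the means goes back to James and Stein (1961) and, in this model, to Berger and Bock (1976). Shrinkage of the variances has been studied by Berger (1980), Farrell, Klonecki and Zontek (1989), Smyth (2004), Tong and Wang (2007), and Tong, Jang and Wang (2012), among others. Hwang, Qiu and Zhao (2009) combined the two. The variance estimates in these works are built from the $S_i$ alone.

Extending the approach of Xie, Kou and Brown (2012), Jing, Li, Pan and Zhou (2016) made the means and the variances a joint target. They applied one linear rule to the $X_i$ and another to the $S_i$, chose the constants by SURE, and studied asymptotic optimality within this family. For means with a known common variance, linear shrinkage has a stronger justification: it is admissible, and it is asymptotically minimax over balls (Pinsker, 1980). It is natural to ask whether the same holds for double shrinkage.

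The closest classical result is that of Stein (1964), who used the sample mean to improve on the best multiple of a sample variance; see Maruyama (2026) for recent work. That result concerns a variance alone, and does not say whether admissible estimators of a mean and of a variance can be combined. More recent mixture and nonparametric methods let the estimates depend on both $X_i$ and $S_i$ (Gu and Koenker, 2017; Sinha and Hart, 2018; Banerjee et al., 2020; Zhao and Sugasawa, 2026). They aim to gain when a simple prior is wrong. To our knowledge, it has not been asked whether separate shrinkage is right for any prior, or in the worst case.

Our answer has three parts. (i) For $p\ge3$, positive variance estimates that ignore the sample means and are unbounded in the sample variances cannot be completed to an admissible pair. For linear rules that shrink the means and use the $S_i$, an explicit improvement exists even when $p=1$. (ii) We determine which linear rules are admissible. This reveals a Stein effect for the variances that is caused by the nuisance means, with a critical dimension set by the prior. (iii) The analogue of Pinsker's theorem fails, and we measure by how much.

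Section 2 gives the general inadmissibility theorem, and Section 3 the explicit improvement. Linear rules are classified in Section 4, and Section 5 treats the minimax risk. The proofs are collected in Section 6.

## 2 Admissible estimation of means and variances

Write an estimator as $\hat{\boldsymbol\eta}=(\boldsymbol\delta,\mathbf v)$. We use the loss of Jing et al. (2016),

$$l_p(\boldsymbol\eta,\hat{\boldsymbol\eta})=\frac1p\sum_{i=1}^p(\delta_i-\theta_i)^2+\frac1p\sum_{i=1}^p(v_i-\sigma_i^2)^2:=l_{1,p}+l_{2,p}, \tag{2}$$

and denote its risk by $R_p$. Admissibility always refers to the class of all estimators based on $(\mathbf X,\mathbf S)$. The linear double shrinkage rules are

$$\delta_i=X_i-b(X_i-\mu),\qquad v_i=cS_i+d,\qquad 0\le b\le1,\quad 0\le c<1/m,\quad d>0. \tag{3}$$

Jing et al. obtain them from the prior $\theta_i\mid\sigma_i^2\sim N(\mu,\sigma_i^2/\kappa)$, $1/\sigma_i^2\sim\Gamma(\nu/2,\nu A/2)$, with $b=\kappa/(1+\kappa)$, $c=1/(m+\nu-2)$ and $d=c\nu A$.

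Put $Y_i=S_i/m$, let bars denote averages over $i$, and let $V_X,V_Y$ be the empirical variances of the $X_i$ and the $Y_i$. Minimizing SURE gives

$$\hat\mu=\bar X,\quad \hat b=\min\Big\{1,\frac{\bar Y}{V_X}\Big\},\quad 1-m\hat c=\min\Big\{1,\frac{2\,\overline{Y^2}}{(m+2)V_Y}\Big\},\quad \hat d=(1-m\hat c)\bar Y. \tag{4}$$

We denote the resulting estimator, their (18)–(19), by $\hat{\boldsymbol\eta}^S$.

**Remark.** Under the above prior, $cS_i+d$ equals $E(\sigma_i^2\mid S_i)$ rather than $E(\sigma_i^2\mid X_i,S_i)$, so (3) is not the Bayes rule. This alone decides nothing, since (3) could be Bayes for another prior, or a limit of Bayes rules.

Consider the following conditions on the $i$th variance estimate.

- **(A1)** $v_i$ is positive and does not depend on $X_i$.
- **(A2)** For almost every value of the other observations, $v_i$ is essentially unbounded as a function of $S_i$.

No smoothness is required, and $v_i$ may depend on the other $p-1$ samples in any way.

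**Theorem 1.** Let $(\boldsymbol\delta,\mathbf v)$ be admissible under $l_p$.

(a) If $v_i$ satisfies (A1), then $\delta_i=X_i+v_i\psi_i$ a.e., where $\psi_i$ does not depend on $S_i$.

(b) If $v_i$ satisfies (A1) and (A2), then $\delta_i=X_i$ a.e.

(c) The equality $\delta_i=X_i$ a.e. holds for at most two indices $i$.

Thus, if three variance estimates satisfy (A1) and (A2), then $(\boldsymbol\delta,\mathbf v)$ is inadmissible for every $\boldsymbol\delta$. The conditions hold for the sample variances, for the rule of Smyth (2004) with fixed hyperparameters, and for the geometric shrinkage of Tong and Wang (2007). They also hold for $\hat{\boldsymbol\eta}^S$, because there $v_i\ge Y_i/p$. By (b), $\hat{\boldsymbol\eta}^S$ is inadmissible for every $p\ge2$.

Condition (A2) cannot be dropped. Draw the $\sigma_i^2$ independently from any prior on $(0,L^2)$, let $w(S_i)=E(\sigma_i^2\mid S_i)$, and take $\theta_i\mid\sigma_i^2\sim N(0,L^2-\sigma_i^2)$. The unique Bayes rule is $\delta_i=\{1-w(S_i)/L^2\}X_i$, $v_i=w(S_i)$, and it is admissible for every $p$. Theorem 4 will show that the number two in (c) is attained.

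## 3 Improving the SURE estimator by a cross correction

Theorem 1 does not exhibit a better estimator. For the rules (3) we can give one in closed form. Define the operator

$$DU=\frac{m-2}{s}\,U+2\,\frac{\partial U}{\partial s}.$$

With $z=x-\mu$ and $N=(m+3)(1+d)$, let

$$\chi=\frac{bc}{N^2}\,\frac{z^3s^2}{(1+z^2+s)^3},\qquad g=(cs+d)D\chi+(2c-1)\chi,\qquad h=bzD\chi-\frac{\partial\chi}{\partial z}. \tag{5}$$

The corrected rule $\tilde{\boldsymbol\eta}$ adds $g(X_i,S_i)$ to $\delta_i$ and $h(X_i,S_i)$ to $v_i$. We write $\tilde{\boldsymbol\eta}^S$ when the constants (4) are used throughout.

**Theorem 2.** (a) Let $\hat{\boldsymbol\eta}$ be the rule (3) with $b>0$ and $c>0$, and let $Z_i=X_i-\mu$. For every $p\ge1$ and every $\boldsymbol\eta$,

$$R_p(\boldsymbol\eta,\tilde{\boldsymbol\eta})\le R_p(\boldsymbol\eta,\hat{\boldsymbol\eta})-\frac{2b^2c^2}{N^2}\cdot\frac1p\sum_{i=1}^pE\frac{Z_i^4S_i^2}{(1+Z_i^2+S_i)^3}.$$

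(b) Suppose that $\sup_pp^{-1}\sum_i(|\theta_i|^{2+\epsilon}+\sigma_i^8)<\infty$ for some $\epsilon>0$, and that the empirical distribution of the $(\theta_i,\sigma_i^2)$ converges weakly to a law under which $\sigma^2$ is not constant. Then $l_p(\boldsymbol\eta,\tilde{\boldsymbol\eta}^S)-l_p(\boldsymbol\eta,\hat{\boldsymbol\eta}^S)$ converges in probability to a strictly negative constant.

The constant in (5) was chosen for a short proof, and the guaranteed gain is numerically small. Its interest is that the gain does not vanish as $p\to\infty$, even when the limiting law is the normal–inverse gamma prior that motivates (3).

## 4 Admissibility of linear shrinkage estimators

We first examine the variance part alone, allowing different constants in different coordinates.

**Theorem 3.** Let $v_i=c_iS_i+d_i$ with $0<c_i<1/m$ and $d_i>0$, and put $q_i=1/c_i-m-2$. Then $\mathbf v$ is admissible under $l_{2,p}$ if and only if

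$$q_i>0\ \text{ for all } i\qquad\text{and}\qquad\sum_{i=1}^p\frac1{q_i}\le1. \tag{6}$$

For a common prior we have $q_i=\nu-4$, and (6) becomes $p\le\nu-4$. If only $\mathbf S$ were observed, every rule with positive $q_i$ would be a unique Bayes rule with finite Bayes risk, and hence admissible in all dimensions. The restriction on $p$ is therefore due entirely to the sample means. When $p=1$, the necessity of (6) also follows from the truncation argument of Stein (1964). When all $q_i\ge1$ but (6) fails, each coordinate is admissible and the vector is not.

The next theorem settles the whole family (3).

**Theorem 4.** The rule (3) is admissible under $l_p$ if and only if either

(i) $b>0$ and $c=0$, or

(ii) $b=0$, $p\le2$ and $c\le1/(m+p+2)$.

For $b>0$ the mean part of (3) is a unique Bayes rule, so it is admissible under $l_{1,p}$. Consequently, when $b,c>0$ and $p\le\nu-4$, both halves of (3) are admissible but the pair is not. This already occurs for a single normal sample.

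## 5 Minimax risk over moment balls

For $\tau\ge0$ and $a,\gamma>0$, let

$$\Theta_p=\Big\{\boldsymbol\eta:\ \overline{\theta^2}\le\tau^2,\quad \overline{\sigma^2}\le a,\quad \overline{(\sigma^2-a)^2}\le\gamma a^2\Big\}, \tag{7}$$

and let $M_p=\inf_{\hat{\boldsymbol\eta}}\sup_{\Theta_p}R_p$ be the minimax risk over all estimators. When the three constraints are equalities, $\gamma$ is the squared coefficient of variation of the variances. If also $\bar\theta=0$, the best rule in (3), which we call the linear oracle, has

$$\mu=0,\qquad b=\frac a{a+\tau^2},\qquad c=\frac1{m+2+2/\gamma},\qquad d=(1-mc)a. \tag{8}$$

Its risk at any $\boldsymbol\eta$ is

$$(1-b)^2\,\overline{\sigma^2}+b^2\,\overline{\theta^2}+2mc^2\,\overline{\sigma^4}+(1-mc)^2\,\overline{(\sigma^2-a)^2}.$$

Since $\overline{\sigma^4}\le(1+\gamma)a^2$ on $\Theta_p$, this risk is at most

$$\rho=\frac{a\tau^2}{a+\tau^2}+\frac{2(1+\gamma)a^2}{m+2+2/\gamma}:=\rho_1+\rho_2, \tag{9}$$

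and it equals $\rho$ when the constraints are equalities. The analogue of Pinsker's theorem would be $M_p\to\rho$.

**Theorem 5.** Let $\Delta$ be any limit point of $\rho-M_p$ as $p\to\infty$.

(a) For all $\tau\ge0$ and $a,\gamma>0$,

$$0<\Delta\le\frac{\rho_2}{m+3+2/\gamma},$$

and the upper bound is attained when $\tau=0$.

(b) As $\tau\to\infty$ with $m,a,\gamma$ fixed,

$$\Delta\sim\frac{m\gamma^2a^2}{(m+2)\gamma+2}\,\tau^{-2}\quad\text{if }\gamma<1,\qquad\qquad\Delta\asymp\tau^{-2/\gamma}\quad\text{if }\gamma\ge1.$$

(c) $\liminf_p\sup_{\Theta_p}R_p(\boldsymbol\eta,\hat{\boldsymbol\eta}^S)\ge\rho$.

So neither the linear oracle nor the SURE estimator is asymptotically minimax. By (a), the oracle loses at most the worth of one degree of freedom:

$$1<\frac{\rho}{\rho-\Delta}<\frac{m+3}{m+2}.$$

The last constant is best possible, as is seen by taking $\tau=0$ and $\gamma\to\infty$.

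The two cases in (b) have different causes. When $\gamma<1$, the gain comes from shrinking each mean in proportion to its own estimated variance. This is a joint effect: the proof shows that the minimax risks for $l_{1,p}$ and $l_{2,p}$ taken separately add up to $\rho-o(\tau^{-2})$. When $\gamma>1$, a gain of larger order comes from using the sample means to estimate the largest variances.

The estimators that beat $\rho$ in the proof use $(\tau,a,\gamma)$, as the oracle does. We do not determine $\Delta$ exactly for fixed $\tau>0$, nor the constant in (b) for $\gamma\ge1$.

## 6 Proofs

Throughout, $\phi_L$ is the $N(0,L^2)$ density, $C$ is a constant that may change between lines, and we drop the index $i$ when treating one coordinate. We use the identities of Stein (1981) and of Efron and Morris (1976),

$$E\{(X-\theta)g\}=\sigma^2E(\partial_xg),\qquad \sigma^2E(DU)=E(U). \tag{10}$$

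The second follows by integration by parts whenever $U$ is locally absolutely continuous in $s$, $U=O(s)$ at zero, and $U$ and $DU$ are bounded by polynomials.

Given $v(s)=cs+d$ with $0<c<1/m$ and $d>0$, put $q=1/c-m-2>-2$. Let $H$ be the law of $\sigma^2$ when $1/\sigma^2$ is gamma with shape $2+q/2$ and rate $d/(2c)$. Under $H$ we have $v(S)=E(\sigma^2\mid S)$, and $S$ has density

$$f(s)\propto s^{m/2-1}v(s)^{-1-1/(2c)},\qquad\text{so that}\quad f(s)\asymp s^{-3-q/2}\ \text{ for } s\ge1.$$

Let $H_L$ be the unnormalized restriction of $H$ to $\{\sigma<L\}$, with marginal density $f_L$ and posterior mean $v_L$. Then $f_L\uparrow f$, $v_L\le v$, and $v_L\to v$ pointwise as $L\to\infty$. We write $r(\cdot)$ for Bayes risk in one coordinate. For $H$ and $H_L$ it refers to estimating $\sigma^2$ from $S$.

Let $\Pi_L$ be the measure with $\sigma^2\sim H_L$ and $\theta\mid\sigma^2\sim N(0,L^2-\sigma^2)$. For known variances, priors of this form appear in Berger (1976). Under $\Pi_L$, the pair $(X,S)$ has density $\phi_L(x)f_L(s)$, and the Bayes rule is

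$$\big(\{1-v_L(s)/L^2\}x,\ v_L(s)\big). \tag{11}$$

**Lemma 1.** (Brown, 1986, Theorem 4.14; Lehmann and Casella, 1998, Theorem 5.7.15.) Suppose that the sampling densities are everywhere positive. Suppose also that, for each parameter value, the loss is continuous and strictly convex in the action and tends to infinity with its norm. Then every admissible estimator is the a.e. limit of a sequence of Bayes estimators for finitely supported priors.

**Lemma 2.** If $q>0$, then $\int(v_L-v)^2f_L\le r(H)-r(H_L)\le CL^{-q}$ for $L\ge1$.

*Proof.* The risk of $v$, integrated against $H_L$, equals $r(H_L)+\int(v_L-v)^2f_L$ and is at most $r(H)$. Since $0<v_L<L^2$, the risk of $v_L$ at any $\sigma\ge L$ is at most $\sigma^4$. Hence $r(H)\le r(H_L)+\int_{\sigma\ge L}\sigma^4\,dH\le r(H_L)+CL^{-q}$. $\square$

The next lemma trades a gain in risk on the scale $L$ for a loss spread over the larger scale $\lambda L$. What matters is that $C_0$ does not depend on $\lambda$.

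**Lemma 3.** Let $\bar q>0$ and $\bar q\ge q$. There are $C_0\ge1$ and $\epsilon_0>0$, depending only on $(m,c,d,\bar q)$, with the following property. For all $L,\lambda\ge1$ there is a bounded function $h(x,s)$ such that

$$E(v+\alpha h-\sigma^2)^2-E(v-\sigma^2)^2\le\alpha E\{C_0\phi_{\lambda L}(X)-\phi_L(X)\} \tag{12}$$

for all $(\theta,\sigma^2)$ and all $0\le\alpha\le\epsilon_0\lambda^{-1-\bar q}L^{1-\bar q}$.

*Proof.* Put $T=\lambda^2L^2$ and

$$B_1=\beta_1 1_{[T,2T]},\qquad B_2=\beta_2 1_{[2T,3T]},\qquad B_3(s)=\beta_3s^{2+q}1_{[1,3T]}(s),$$

with $\beta_j$ chosen so that $\int B_jf=1$. Then $\beta_1\asymp\beta_2\asymp T^{2+q/2}$. Also $1/\beta_3\asymp\int_1^{3T}s^{q/2-1}ds$, which lies between $C^{-1}\max(1,T^{q/2})$ and $CT^{\bar q/2}$. In particular, $B_j(s)\le Cs^{2+q/2}$ for each $j$.

Let $F=vf$, so that $2F'/F=(m-2)/s-1/v$. Define

$$y_j(s)=\frac14\int_0^s(1-B_j)f,\qquad U_j=\frac{y_j}F,\qquad k_j=DU_j=\frac{1-B_j}{2v}+\frac{U_j}v.$$

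We have $|y_j|\le1/4$ everywhere, $y_j=O(s^{m/2})$ for $s<1$, and $y_j=-\frac14\int_s^\infty f$ for $s>3T$. Thus $U_j$ is $O(s)$ on $(0,1)$, $O(s^{2+q/2})$ on $[1,3T]$, and $O(1)$ beyond. It follows that

$$k_j^2\le C\{1+s^{2+q}1_{[1,3T]}\}\le CT^{\bar q/2}(1+B_3). \tag{13}$$

By (10),

$$2E\{k_j(v-\sigma^2)\}=2E(vk_j-U_j)=1-EB_j(S). \tag{14}$$

Next, $E\phi_L(X)=\phi_{\sqrt{L^2+\sigma^2}}(\theta)$, and so

$$E\phi_L(X)\le(1+T/\sigma^2)^{1/2}E\phi_{\lambda L}(X)\le e^{T/(2\sigma^2)}E\phi_{\lambda L}(X).$$

Shifting $s$ by $T$ in the density of $S$ gives

$$P(2T\le S\le3T)\le2^{m/2}e^{-T/(2\sigma^2)}P(T\le S\le2T).$$

The exponential factors cancel on multiplying. Hence, for a constant $C_1$ free of $L,\lambda,\theta$ and $\sigma$,

$$E\phi_L(X)\,EB_2(S)\le C_1E\phi_{\lambda L}(X)\,EB_1(S). \tag{15}$$

Now take $h=\phi_{\lambda L}(x)\{C_1k_1(s)+k_3(s)\}-\phi_L(x)k_2(s)$. By independence, (14) and (15),

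$$2E\{h(v-\sigma^2)\}\le(C_1+1-EB_3)E\phi_{\lambda L}(X)-E\phi_L(X).$$

Since $\phi_L\le\lambda\phi_{\lambda L}$ and $\phi_{\lambda L}\le1/(\lambda L)$, (13) gives $h^2\le C\lambda^{1+\bar q}L^{\bar q-1}\phi_{\lambda L}(1+B_3)$. With $\epsilon_0=1/C$ we get $\alpha^2Eh^2\le\alpha(1+EB_3)E\phi_{\lambda L}(X)$. This proves (12) with $C_0=C_1+2$. $\square$

The last lemma is the usual Bayes lower bound from the proof of Pinsker's theorem.

**Lemma 4.** If a probability law $G$ satisfies $E\theta^2\le\tau^2$, $E\sigma^2\le a$ and $E(\sigma^2-a)^2\le\gamma a^2$, then $\liminf_pM_p\ge r(G)$. The same holds for either part of the loss alone.

*Proof.* Choose $0<a'<a$ with $(a-a')^2<\gamma a^2$. Let $G_\epsilon$ give weight $1-\epsilon$ to $G$ and weight $\epsilon$ to the point $(0,a')$. For independent draws from $G_\epsilon$, we have $P(\boldsymbol\eta\in\Theta_p)\to1$.

By projection, we may restrict to estimators with values in the closure of the convex set $\Theta_p$. Their loss is at most $C+2(\overline{\theta^2}+\overline{\sigma^4})$, which is uniformly integrable. Hence $(1-\epsilon)r(G)\le r(G_\epsilon)\le M_p+o(1)$. Now let $\epsilon\to0$. $\square$

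**Proof of Theorem 1.** We use the classical representation of Bayes rules in exponential families as gradients of convex functions (Berger and Srinivasan, 1978). Zhao and Sugasawa (2026) give the corresponding posterior generating function for model (1), and note the resulting restrictions on the marginal density.

By Lemma 1 there are finitely supported priors whose Bayes rules converge a.e. to $(\boldsymbol\delta,\mathbf v)$. Fix $i$, and fix the other observations outside a null set. Write $(x,s)=(x_i,s_i)$, and let $(\delta^n,v^n)$ be the $i$th components of the Bayes rules. Then $(\delta^n,v^n)\to(\delta(x,s),v(s))$ for a.e. $(x,s)$.

The posterior of $(\theta_i,\sigma_i^2)$ is proportional to $\exp[-\{(x-\theta)^2+s\}/(2\sigma^2)]\,dG_n$, where $G_n$ is finitely supported and free of $(x,s)$. Put $t=x^2+s$. On the open convex set $\Omega=\{(x,t):t>x^2\}$, define

$$K_n(x,t)=\log\int\sigma^2\exp\Big\{\frac{2x\theta-t-\theta^2}{2\sigma^2}\Big\}dG_n.$$

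This function is convex, and $\nabla K_n=(\delta^n/v^n,\,-1/(2v^n))$. Since $v>0$, the gradients converge a.e. to a finite limit.

Every point of $\Omega$ is interior to a triangle whose vertices $z_1,z_2,z_3\in\Omega$ are points of convergence. Convexity gives $\langle\nabla K_n(z),z_j-z\rangle\le\langle\nabla K_n(z_j),z_j-z\rangle$ for each $j$, so the gradients are locally bounded, uniformly in $n$. After subtracting constants, a subsequence of $K_n$ therefore converges locally uniformly to a convex function $K$. By dominated convergence, $\nabla K=(\delta/v,-1/(2v))$ a.e.

The locally Lipschitz function $K(x,x^2+s)$ has partial derivatives $(\delta-x)/v(s)$ in $x$ and $-1/(2v(s))$ in $s$. The second is free of $x$, and hence

$$K(x,x^2+s)=\Phi(x)+\Psi(s),\qquad\Psi'=-\frac1{2v},\qquad\delta=x+v(s)\Phi'(x)\quad\text{a.e.}$$

This proves (a).

For (b), apply midpoint convexity of $K$ to the two points $(x\pm u,\ x^2+s\pm2xu)$, where $u^2<s$. Both have $s$-coordinate $s-u^2$, so

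$$\Phi(x+u)+\Phi(x-u)-2\Phi(x)\ge2\Psi(s)-2\Psi(s-u^2)=-\int_{s-u^2}^s\frac1v. \tag{16}$$

As $\Psi$ is convex, $v$ agrees a.e. with a nondecreasing function, which tends to infinity by (A2). Letting $s\to\infty$ in (16) shows that $\Phi$ is convex.

Thus $g=\delta_i-X_i$ is nondecreasing in $X_i$ when the remaining data are fixed. Wherever the risk is finite, it follows that $E\{g(X_i-\theta_i)\}\ge0$, and so

$$E(\delta_i-\theta_i)^2\ge\sigma_i^2+Eg^2.$$

An admissible estimator has finite risk somewhere. Replacing $\delta_i$ by $X_i$ would therefore improve it unless $g=0$ a.e.

For (c), we combine the weights of Berger and Bock (1976) with a device of Gleser (1986), which works for every $m\ge1$. Suppose $\delta_i=X_i$ for $i=1,2,3$. Put $Q=1+\sum_{j\le3}x_j^2/s_j^2$, $\epsilon=(m+2)^{-2}$ and $U_i=-\epsilon x_i/Q$. Applying $D$ in the variable $s_i$ gives

$$g_i=DU_i=-\frac{\epsilon x_i}{s_iQ}\Big(m-2+\frac{4x_i^2}{s_i^2Q}\Big).$$

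Then $\sum_{i\le3}g_i^2\le\epsilon/Q$ and $\sum_{i\le3}\partial_{x_i}U_i\le-\epsilon/Q$. By (10), $E\{(X_i-\theta_i)g_i\}=E(\partial_{x_i}U_i)$. Replacing $X_i$ by $X_i+g_i$ for $i\le3$ thus lowers $pR_p$ by at least $\epsilon E(1/Q)>0$, a contradiction. $\square$

**Proof of Theorem 2.** (a) It suffices to treat one coordinate. Write $\chi_z=\partial\chi/\partial z$. From (5),

$$\partial_zg-h=D(v\chi_z-bz\chi),\qquad vh-bzg=-v\chi_z-(2c-1)bz\chi.$$

Using both identities in (10), we obtain

$$E\{g(\delta-\theta)+h(v-\sigma^2)\}=E\{\sigma^2(\partial_zg-h)+vh-bZg\}=-2bc\,E(Z\chi).$$

The change in risk is therefore $E(-4bcZ\chi+g^2+h^2)$.

Put $Q=1+z^2+s$. We have $D\chi=(\chi/s)(m+2-6s/Q)$ and $\chi_z=(\chi/z)(3-6z^2/Q)$. Hence $|D\chi|\le(m+2)|\chi|/s$ and $|\chi_z|\le3|\chi/z|$. Since $(m+2)c\le3$ and $|2c-1|\le1$,

$$|g|\le\frac{|\chi|}s\{4s+(m+2)d\}\le\frac{NQ|\chi|}s,\qquad|h|\le\frac{|\chi|}{|z|s}\{(m+2)z^2+3s\}\le\frac{NQ|\chi|}{|z|s}. \tag{17}$$

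Substituting the definition of $\chi$ gives $g^2\le bc\,z\chi\,z^2/Q$ and $h^2\le bc\,z\chi/Q$. The change in risk is thus at most $-2bcE(Z\chi)$, as claimed.

(b) Let $P_p$ be the empirical law of the $(X_i,S_i,\theta_i,\sigma_i^2)$. Let $P$ be the joint law of these variables under the limiting distribution, with $X=\theta$ and $S=0$ when $\sigma=0$. For bounded continuous $u$, the mean of $P_pu$ tends to $Pu$ and its variance is $O(1/p)$. By the moment condition and truncation, $P_pu\to Pu$ in probability for every continuous $u$ with

$$|u|\le C(1+x^2+s^2+\theta^2+\sigma^4). \tag{18}$$

The constants $\hat\xi$ in (4) therefore converge in probability to a limit $\xi=(b,\mu,c,d)$, in which $b=E\sigma^2/\mathrm{Var}(X)>0$ and $mc=\mathrm{Var}(\sigma^2)/\mathrm{Var}(Y)\in(0,1)$.

The loss difference is $P_pJ_{\hat\xi}$, where $J_\xi=2g(\delta-\theta)+2h(v-\sigma^2)+g^2+h^2$ is jointly continuous in all its arguments. By (17), $|g|\le|z|$ and $|h|\le1$, so $J_\xi$ satisfies (18) locally uniformly in $\xi$. Apply the above convergence to $J_\xi$ and to $\sup_{|\xi'-\xi|\le\zeta}|J_{\xi'}-J_\xi|$, and let $\zeta\to0$. This gives $P_pJ_{\hat\xi}\to PJ_\xi$ in probability. The limit is negative by (a), since $J_\xi=0$ when $s=0$ and $P(\sigma>0)>0$. $\square$

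**Proof of Theorem 3.** *Necessity.* If (6) fails, choose positive $\bar q_i\ge q_i$ with $\omega=\sum_i1/\bar q_i>1$. Take $C_0,\epsilon_0$ in Lemma 3 that serve for all $i$. Define $t>1$ by $t^{\omega-1}=2C_0^p$, and put $L_{i,k}=t^{k/\bar q_i}$. For $k\ge0$ and $0\le i\le p$, let

$$u_{k,i}(\mathbf x)=C_0^{pk+i}\prod_{j\le i}\phi_{L_{j,k+1}}(x_j)\prod_{j>i}\phi_{L_{j,k}}(x_j).$$

Then $u_{k,p}=u_{k+1,0}$ and $u_{k,0}\le C_0^{pk}t^{-k\omega}\le2^{-k}$. Moreover,

$$u_{k,i}-u_{k,i-1}=w_{k,i}\{C_0\phi_{L_{i,k+1}}(x_i)-\phi_{L_{i,k}}(x_i)\},$$

where $w_{k,i}$ does not depend on $x_i$ and

$$0\le w_{k,i}\le C_0^{p(k+1)}t^{-k\omega}L_{i,k}=C_0^p\,2^{-k}L_{i,k}^{1-\bar q_i}.$$

Apply Lemma 3 to coordinate $i$, conditionally on the other samples, with $L=L_{i,k}$, $\lambda=t^{1/\bar q_i}$ and $\alpha=\epsilon2^{k+1}w_{k,i}$. By the last display, this is allowed for a small $\epsilon>0$ that does not depend on $k$. Summing over $i$, we obtain an estimator $\mathbf v^{(k)}$ with

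$$E\|\mathbf v^{(k)}-\boldsymbol\sigma^2\|^2-E\|\mathbf v-\boldsymbol\sigma^2\|^2\le\epsilon2^{k+1}E\{u_{k+1,0}(\mathbf X)-u_{k,0}(\mathbf X)\}.$$

Use $\mathbf v^{(k)}$ with probability $2^{-k-1}$. The bounds telescope, so the risk difference of this randomized estimator is at most $-\epsilon Eu_{0,0}(\mathbf X)<0$ at every $\boldsymbol\eta$. By Jensen's inequality, its conditional mean $\sum_k2^{-k-1}\mathbf v^{(k)}$ does at least as well.

*Sufficiency.* We use a variant of the method of Blyth (1951). Suppose that (6) holds and that the risk of $\mathbf v+\mathbf h$ nowhere exceeds that of $\mathbf v$. For $t\ge1$ put $L_i=t^{1/q_i}$. Take as prior the product of the finite measures $\sqrt{2\pi}L_i\Pi_{L_i}$, the $i$th being built from $(c_i,d_i)$. The marginal density is

$$Z_t=\prod_ie^{-x_i^2/(2L_i^2)}f_{i,L_i}(s_i)\ \uparrow\ Z=\prod_if_i(s_i)\qquad(t\to\infty).$$

Let $\mathbf e_t$ be the Bayes rule minus $\mathbf v$. Then $\mathbf e_t\to0$ pointwise. By (11), Lemma 2 and (6),

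$$\int\|\mathbf e_t\|^2Z_t\le C\Big(\prod_jL_j\Big)\sum_iL_i^{-q_i}\le C. \tag{19}$$

The integrated risk of $\mathbf v$ is finite, and comparing it with that of $\mathbf v+\mathbf h$ gives

$$\int\|\mathbf h\|^2Z_t\le2\int\langle\mathbf h,\mathbf e_t\rangle Z_t. \tag{20}$$

By the Cauchy–Schwarz inequality and (19), the left side is bounded in $t$. Hence $\mathbf hZ^{1/2}\in L^2$, by monotone convergence. The functions $\mathbf e_tZ_tZ^{-1/2}$ are bounded in $L^2$ and tend to zero pointwise, so they tend to zero weakly. The right side of (20) therefore tends to zero, and $\mathbf h=0$ a.e. $\square$

**Proof of Theorem 4.** If $b>0$ and $c>0$, the rule is inadmissible by Theorem 2(a). If $b>0$ and $c=0$, it is the unique Bayes rule for $\sigma_i^2=d$ and independent $\theta_i\sim N(\mu,d(1-b)/b)$, so it is admissible.

Let $b=0$. Then $p\le2$ is necessary by Theorem 1(c), and $c\le1/(m+p+2)$ is necessary by Theorem 3. Conversely, assume both inequalities. Repeat the preceding sufficiency argument for the pair $(\mathbf X,\mathbf v)$, with all $L_i=L\to\infty$; if $c=0$, take $H$ to be the point mass at $d$. The variance coordinates satisfy (19) as before. By (11), the additional coordinates of $\mathbf e$ are $-v_L(s_i)x_i/L^2$. They tend to zero pointwise and contribute at most $CL^{p-2}\int v^2f\le C$ to (19). The rest of the argument is unchanged. $\square$

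**Proof of Theorem 5.** Use the constants (8), so that $q=2/\gamma$. The law $H$ then has mean $a$ and variance $\gamma a^2$, and $r(H)=\rho_2=(1-mc)\gamma a^2$.

(a) Keep the linear rule for the means. Modify each variance estimate by Lemma 3, with $\bar q=q$, $L^2=1+a+\tau^2$, $\lambda=4C_0$ and the largest allowed $\alpha$. We have

$$C_0\phi_{\lambda L}(x)-\phi_L(x)\le\frac1{\sqrt{2\pi}L}\Big(-\frac34+\frac{x^2}{2L^2}\Big),$$

and $p^{-1}\sum_iEX_i^2\le L^2$ on $\Theta_p$. Hence, for every $p$,

$$M_p\le\rho-C^{-1}(1+a+\tau^2)^{-q/2}, \tag{21}$$

where $C$ depends only on $(m,a,\gamma)$. In particular $\Delta>0$.

For the upper bound on $\Delta$, let $G$ have $\sigma^2\sim H$ and $\theta\mid\sigma^2\sim N(0,\tau^2\sigma^2/a)$. The Bayes risk for $\theta$ is $\rho_1$. Given $\sigma^2$, we have $X\sim N(0,\sigma^2/b)$, so $S+bX^2\sim\sigma^2\chi^2_{m+1}$ is sufficient for $\sigma^2$. The Bayes risk for $\sigma^2$ is therefore $\rho_2$ with $m$ replaced by $m+1$, which is $\rho_2-\rho_2/(m+3+q)$. Lemma 4 gives the bound. When $\tau=0$, it is attained by $\delta_i=0$ together with the linear rule based on $S_i+X_i^2$.

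(b) Put

$$W=\int v^2f=(1+\gamma)a^2-\rho_2=a^2+\frac{m\gamma^2a^2}{(m+2)\gamma+2}.$$

For large $\tau$, the normalized version of $\Pi_\tau$ satisfies the hypotheses of Lemma 4, because the truncation removes only values at which $\sigma^2$ and $(\sigma^2-a)^2$ exceed their means. Normalizing can only increase the Bayes risk. By (11), Lemma 2 and $v_\tau^2f_\tau\le v^2f$,

$$\liminf_pM_p\ge\int\sigma^2dH_\tau-\frac1{\tau^2}\int v_\tau^2f_\tau+r(H_\tau)\ge a+\rho_2-\frac W{\tau^2}-C\tau^{-q}. \tag{22}$$

We now construct a matching estimator. Expectations below are at fixed $(\theta,\sigma^2)$. With $u=\sigma^2-a$,

$$E(v-\sigma^2)=-(1-mc)u,\qquad E\{(v-a)(v-\sigma^2)\}=mc^2(2a^2+4au-qu^2).$$

These two polynomials span the polynomials in $\sigma^2$ of degree at most two that have mean zero under $H$. Both $W-Ev^2$ and $W-\sigma^2Ev$ belong to that space. So there are affine functions $\ell_1(s),\ell_2(s)$, not depending on $\tau$, such that

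$$2E\{\ell_1(v-\sigma^2)\}=W-Ev^2,\qquad2E\{\ell_2(v-\sigma^2)\}=W-\sigma^2Ev. \tag{23}$$

Let $\tau\ge1$ and $\psi(x)=\tau^{-2/3}\tanh(\tau^{-4/3}x)$. In each coordinate use the rule

$$\big(X-v(S)\psi(X),\ \ v(S)+h\big),\qquad h=\psi(X)^2\ell_1(S)-2\psi'(X)\ell_2(S).$$

By (10), its mean part has risk $\sigma^2+Ev^2E\psi^2-2\sigma^2Ev\,E\psi'$. Adding the variance part and using (23), the total risk in one coordinate is

$$\sigma^2+E(v-\sigma^2)^2+W\,E(\psi^2-2\psi')+Eh^2.$$

Now $\psi^2\le\min(\tau^{-4/3},x^2\tau^{-4})$ and $\max(0,\tau^{-2}-x^2\tau^{-14/3})\le\psi'\le\tau^{-2}$. In particular $Eh^2\le C(1+\sigma^4)\tau^{-8/3}$. Averaging over the coordinates of any $\boldsymbol\eta\in\Theta_p$ gives

$$M_p\le a+\rho_2-\frac W{\tau^2}+C\tau^{-8/3}. \tag{24}$$

Since $\rho=a+\rho_2-a^2\tau^{-2}+O(\tau^{-4})$, (22) and (24) yield

$$\frac{W-a^2}{\tau^2}-C\tau^{-8/3}\le\Delta\le\frac{W-a^2}{\tau^2}+C(\tau^{-4}+\tau^{-q}).$$

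If $\gamma<1$, then $q>2$, and this is the first assertion. If $\gamma\ge1$, then $q\le2$, so $\Delta\le C\tau^{-q}$, and (21) supplies the matching lower bound.

(c) Take a finitely supported law with $E\theta=0$ and equality in the three moment constraints. There are uniformly bounded $\boldsymbol\eta\in\Theta_p$ whose empirical laws converge to it: round the weights, and move every point a fraction $p^{-1/2}$ of the way toward the point $(0,a')$ of Lemma 4. As in the proof of Theorem 2(b), the constants (4) converge in probability to (8), and the loss of $\hat{\boldsymbol\eta}^S$ converges in probability to $\rho$. Fatou's lemma completes the proof. $\square$
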